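# A rounding proof of the equivalence between zero-norm minimization and concave programming over polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Rinaldi, Schoen and Sciandrone proved that four smooth concave programs, for suitable values of their parameters, have a vertex solution that minimizes the zero-norm over a given polyhedral set. We give a short proof of this theorem from first principles. Under one scalar inequality on the penalty, the zero-norm at every vertex is exactly the integer part of the rescaled concave objective. The equivalence follows because the integer part is nondecreasing. The proof involves no limits, gives explicit parameter values, applies to every global solution, and removes three hypotheses of the original statements. The same inequality yields the convergence of the reduced-dimension Frank-Wolfe algorithm without linear programming duality.

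**Keywords** Zero-norm · Concave optimization · Exact reformulation · Frank-Wolfe algorithm

## 1 Introduction

Let $P\subseteq R^n$ be a nonempty polyhedral set, and let $\|x\|_0$ count the nonzero components of $x$. We are concerned with the NP-hard problem [2]

$$\min_{x\in P}\ \|x\|_0. \tag{1}$$

Setting $T=\{(x,y)\in R^{2n}: x\in P,\ -y\le x\le y\}$, we can write it as

$$\min_{(x,y)\in T}\ \|y\|_0. \tag{2}$$

Indeed, $\|x\|_0\le\|y\|_0$ on $T$, with equality when $y$ is the vector $|x|$ of absolute values. So the two problems have the same optimal value, and the $x$-part of a solution of (2) solves (1).

The concave approach replaces (2) by

$$\min_{(x,y)\in T}\ F(y)=\sum_{i=1}^n\varphi(y_i), \tag{3}$$

where, for parameters $\alpha,\epsilon>0$, the penalty $\varphi$ is one of

$$\varphi(t)=1-e^{-\alpha t}, \tag{4}$$

$$\varphi(t)=\ln(t+\epsilon), \tag{5}$$

$$\varphi(t)=(t+\epsilon)^p,\qquad 0<p<1, \tag{6}$$

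$$\varphi(t)=-(t+\epsilon)^{-p},\qquad p>0. \tag{7}$$

Penalty (4) was introduced by Mangasarian [5] and penalty (5) was used by Weston et al. [10]. Rinaldi, Schoen and Sciandrone [8] proposed (6) and (7), the latter with $p\ge1$. Their main result [8, Propositions 3–6] is the following *equivalence theorem*. If $P$ has a vertex, then (3) has a vertex solution that also solves (2) in each of these cases:

- penalty (4), for all sufficiently large $\alpha$ (a case due to [5]);
- penalty (6), whenever $p$, $\epsilon$ and $\epsilon^p$ are all sufficiently small;
- penalties (5) and (7), for all sufficiently small $\epsilon$, provided the optimal value of (2) is less than $n$.

The earlier proofs of such results that are closest to ours follow two routes.

The first passes to a limit. The proof in [8] invokes the theorem that a concave function, bounded below on a polyhedral set having a vertex, attains its minimum at a vertex. It combines this with an abstract result on sequences of problems [8, Theorem 1], two limit criteria, and a separate argument by contradiction for each penalty. Le Thi et al. [4, Theorem 1] use subsequences to treat a general class of penalties that converge pointwise to the step function.

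The second route estimates the objective through the smallest positive component of a vertex. The equivalence for $\varphi(t)=t^p$ over bounded polyhedral sets is due to Fung and Mangasarian [3]. For this penalty and linear equations, Peng, Yue and Li [7] used that smallest component and the integrality of the zero-norm to obtain an explicit range of $p$ in which every minimizer is sparsest. They confine the minimizers to a box, project to a polytope, apply Bauer's maximum principle, and use the homogeneity of $t^p$; see also [6]. None of (4)–(7) is homogeneous, and the level sets of (4) and (7) need not be bounded. Woodworth and Chartrand [11, Theorem III.9] give a related comparison for general concave penalties and linear equations, under assumptions on the matrix and on the sparsity of the solution.

We take from [7] the use of the smallest positive component and of integrality. What we add is to bound $\varphi$ by its tangent at that component. This reduces the theorem to a single inequality at a single point, and one integral verifies the inequality for (5), (6) and (7) together. The sequences and limit criteria of the first route are then unnecessary, as are the truncation, projection and maximum principle of the second. No external result is invoked in Sects. 2 and 3, which contain the whole proof.

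In Sect. 2 we prove the equivalence under the scalar inequality, and in Sect. 3 we verify the inequality for (4)–(7). In Sect. 4 we show that it also gives the results of [8] on the Frank-Wolfe algorithm. The abstract Theorem 1 of [8] is not needed, but a direct proof of it is included in the Appendix.

## 2 A sufficient condition for equivalence

We make no assumption on the nonempty polyhedral set $P$. The following assumption on the penalty holds for (4)–(7).

**Assumption 1** *The function $\varphi:[0,\infty)\to R$ is continuously differentiable and strictly concave, and $\varphi'>0$.*

We first locate the solutions of (3). The argument is the classical one from linear programming: move along a line until a new constraint becomes active. A similar perturbation appears in [11, Lemma III.3].

**Proposition 1** *Under Assumption 1, problem (3) has a solution, and every solution is one of the finitely many vertices of $T$.*

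*Proof* Describe $T$ by finitely many linear inequalities. If two distinct points of $T$ have the same active constraints, the segment joining them can be prolonged in $T$ at both ends. Hence distinct vertices have distinct active sets, and there are finitely many vertices.

Suppose $z=(x,y)\in T$ is not a vertex, so that $z\pm d\in T$ for some $d=(u,w)\ne0$. We may assume $w\neq0$. Otherwise some $u_i\ne0$, which forces $|x_i|<y_i$, and a small multiple of $(0,e_i)$ can serve as $d$. Changing the sign of $d$ if necessary, we may also assume that $w$ has a negative component.

Since $y\ge0$ on $T$, the half-line $\{z+td:t\ge0\}$ has a last point in $T$. If $w\le0$, this point has a smaller objective value than $z$, because $\varphi$ is increasing. If $w$ has a positive component, the opposite half-line also has a last point in $T$, and by strict concavity one of the two last points has a smaller objective value than $z$.

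The constraints active at $z$ remain active along the line, because $z\pm d\in T$, and a further constraint is active at each last point. Repeating the step therefore leads, in finitely many steps, to a vertex strictly better than $z$. Thus the solutions of (3) are exactly the best vertices. □

Now fix a solution $x^\star$ of (1). Let $S\subset R^n_+$ be a finite set containing $|x^\star|$ and the $y$-part of every vertex of $T$. Choose $0<\delta\le L$ such that, for every $y\in S$,

$$y_i\ge\delta\ \text{ whenever } y_i\ne0,\qquad\quad \sum_{i=1}^n y_i\le L. \tag{8}$$

These two constants do not depend on $\varphi$.

**Theorem 1** *Let Assumption 1 hold, and suppose that*

$$\varphi(\delta)-\varphi(0)>L\,\varphi'(\delta). \tag{9}$$

*Then problem (3) has a solution, and every solution is a vertex of $T$ that solves (2).*

*Proof* Adding a constant to $\varphi$, or multiplying it by a positive constant, affects neither (9) nor the solutions of (3). So let $\varphi(0)=0$ and $\varphi(\delta)=1$, in which case (9) reads $L\varphi'(\delta)<1$. Since $\varphi$ is increasing and lies below its tangent at $\delta$,

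$$1\le\varphi(t)\le1+\varphi'(\delta)\,t\qquad\text{for all } t\ge\delta.$$

Summing over the nonzero components of any $y\in S$ gives $\|y\|_0\le F(y)<\|y\|_0+1$, that is,

$$\|y\|_0=\lfloor F(y)\rfloor\qquad\text{for all } y\in S. \tag{10}$$

By Proposition 1, problem (3) has a solution, and every solution $(\hat x,\hat y)$ is a vertex. Hence $\hat y\in S$. As $(x^\star,|x^\star|)\in T$, we obtain

$$\|\hat y\|_0=\lfloor F(\hat y)\rfloor\le\lfloor F(|x^\star|)\rfloor=\|x^\star\|_0. \qquad\square$$

## 3 Equivalence of the four concave formulations

It remains to verify (9). The derivatives of (5), (6) and (7) are all multiples of powers of $t+\epsilon$, so these three penalties can be treated at once.

**Theorem 2** *Let $\lambda=2L/\delta$, with $\delta$ and $L$ as in (8). Suppose that $\varphi$ is*

- *penalty (4) with $\alpha\ge\lambda/\delta$; or*
- *penalty (5) or (7) with $\epsilon\le\delta e^{-\lambda}$; or*
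- *penalty (6) with $\epsilon\le\delta e^{-\lambda}$ and $p\le1/\lambda$.*

*Then problem (3) has a solution, and every solution is a vertex of $T$ that solves (2).*

*Proof* By Theorem 1, it suffices to show that $\rho=(\varphi(\delta)-\varphi(0))/\varphi'(\delta)$ exceeds $L$. For (4),

$$\rho=\frac{e^{\alpha\delta}-1}{\alpha}>\frac{\alpha\delta^2}{2}\ge L.$$

For (5), (6) and (7), $\varphi'(t)$ is a positive multiple of $(t+\epsilon)^{-q}$, with $q=1$, $1-p$ and $1+p$ respectively. In each case $q-1\ge-1/\lambda$ and $\ln(1+\delta/\epsilon)>\lambda$. The substitution $t+\epsilon=(\delta+\epsilon)e^{-r}$ gives

$$\rho=\int_0^\delta\Big(\frac{\delta+\epsilon}{t+\epsilon}\Big)^{q}dt
=(\delta+\epsilon)\int_0^{\ln(1+\delta/\epsilon)}e^{(q-1)r}\,dr
\ge\delta\int_0^\lambda e^{-r/\lambda}\,dr
=2L\,(1-e^{-1})>L. \qquad\square$$

Theorem 2 contains Propositions 3–6 of [8]. We note the following differences.

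- The conclusion holds for every solution of (3), not just for one.
- The set $P$ need not have a vertex, and the optimal value of (2) may equal $n$.
- For (6), no bound on $\epsilon^p$ is required, so any $\bar\gamma>0$ will do in [8, Proposition 3]. In particular, $p$ may tend to zero with $\epsilon$ fixed, although $F$ then tends to the constant $n$ rather than to the zero-norm.
- For (7), one bound on $\epsilon$ serves for all $p>0$.

We have not optimized the thresholds. They depend on the vertices of $T$, and we do not claim that they are practical parameter choices.

## 4 The Frank-Wolfe algorithm with elimination of variables

The second theoretical contribution of [8] concerns the problem

$$\min_{x\in\Omega}\ f(x)=\sum_{j=1}^n f_j(x_j),\qquad \Omega=\{x\in P: x_i\ge0,\ i\in I\}. \tag{11}$$

Here $I\subseteq\{1,\dots,n\}$, each $f_j:R\to R$ is concave and continuously differentiable, $f$ is bounded below on $\Omega$, and $\Omega$ has a vertex. For $x\in R^n$ let

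$$I(x)=\{i\in I:x_i=0\},\qquad \Omega(x)=\{v\in\Omega: v_i=0,\ i\in I(x)\}.$$

The two algorithms of [8] are as follows.

**Algorithm FW1.** For $k=0,1,\dots$, stop if $x^k\in\arg\min_{v\in\Omega}\nabla f(x^k)^Tv$, that is, if $x^k$ is stationary. Otherwise let $x^{k+1}$ be a vertex solution of this linear program.

**Algorithm FW1-RD.** Proceed in the same way, with $\Omega(x^k)$ in place of $\Omega$ in the linear program.

We assume $\Omega(x^0)\ne\emptyset$, since otherwise FW1-RD is undefined. When the derivatives at zero are large, FW1 leaves at zero any variable in $I$ that has reached zero, and FW1-RD terminates at a stationary point [8, Propositions 8 and 9]. The proofs in [8] use duality and complementarity. We compare vertices instead, as in the usual justification of a big-$M$ penalty.

We use two textbook facts about a polyhedral set having a vertex [9, Chap. 8]. A linear function bounded below on it attains its minimum at a vertex. Each nonempty face has vertices, and these are the vertices of the set that lie in that face.

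Let $V$ be the set of vertices of $\Omega$. Choose $\delta>0$ and $D,K\ge0$ such that

- $v_i\ge\delta$ whenever $v\in V$, $i\in I$ and $v_i\neq0$;
- $\|v-w\|_1\le D$ for all $v,w\in V$;
- $|f_j'(x_j)|\le K$ whenever $x\in V\cup\{x^0\}$ and $j\notin I(x)$.

None of these conditions involves the numbers $f_i'(0)$, $i\in I$.

**Proposition 2** *Suppose that $\delta f_i'(0)>KD$ for all $i\in I$. Then FW1 and FW1-RD, started at $x^0$, admit exactly the same sequences of iterates. Each such sequence satisfies $I(x^k)\subseteq I(x^{k+1})$ and ends, after finitely many steps, at a stationary point of (11). This point is a vertex if at least one step is taken.*

*Proof* Let $x\in V\cup\{x^0\}$. By concavity,

$$f(v)-f(x)\le\nabla f(x)^T(v-x)\qquad\text{for all } v\in\Omega. \tag{12}$$

So the linearization at $x$ is bounded below, and it has a vertex minimizer both on $\Omega$ and on the nonempty face $\Omega(x)$.

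Take $v\in V\cap\Omega(x)$. If $w\in V\setminus\Omega(x)$, then $w_h\ge\delta$ for some $h\in I(x)$, and

$$\nabla f(x)^T(w-v)=\sum_{i\in I(x)}f_i'(0)\,w_i+\sum_{j\notin I(x)}f_j'(x_j)(w_j-v_j)\ge\delta f_h'(0)-KD>0.$$

Thus the two linear programs have the same vertex solutions and the same optimal value. Since $x\in\Omega$ if and only if $x\in\Omega(x)$, the stopping tests agree as well. The algorithms therefore admit the same sequences, and $x^{k+1}\in\Omega(x^k)$ gives $I(x^k)\subseteq I(x^{k+1})$.

Termination follows as in [5]. By (12), each step from a feasible point strictly decreases $f$, so no vertex is visited twice. The last iterate passes the stopping test of FW1 and is therefore stationary. □

For problem (3), the hypothesis of Proposition 2 follows from the inequality that gave the equivalence.

**Corollary 1** *Let $(x^0,y^0)\in T$. In (8), take $S$ to contain $y^0$, and take $L$ at least as large as the $\ell_1$ distance between any two vertices of $T$. Under Assumption 1 and (9), and in particular for the parameters of Theorem 2, the conclusions of Proposition 2 hold for problem (3) with starting point $(x^0,y^0)$.*

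*Proof* Extend $\varphi$ to $t<0$ by its tangent at $0$. Then (3) has the form (11), with $\Omega=T$ and with $I$ indexing the variables $y_i$. We can take $D=L$ and $K=\varphi'(\delta)$. By concavity and (9),

$$\delta\varphi'(0)\ge\varphi(\delta)-\varphi(0)>L\varphi'(\delta)=KD. \qquad\square$$

## 5 Conclusions

The equivalence theorem of [8] does not require the concave objective to converge to the zero-norm. It is enough that, after rescaling, it rounds down to the zero-norm on a finite set, and one tangent line shows that it does so under (9). This single condition covers all four formulations on any nonempty polyhedral set, and it also justifies the elimination of variables in the Frank-Wolfe algorithm.

## Appendix

For completeness we prove the abstract result [8, Theorem 1], which was not used above. The idea is the finiteness argument of [8], stated directly rather than through subsequences.

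**Proposition 3** *Let $g$ and $f^1,f^2,\dots$ be real functions on a set $X$, and suppose that the set $G^\star$ of minimizers of $g$ is nonempty. Assume that a finite set $S^\star$ contains a minimizer of each $f^k$. Assume also that, for every $\tilde x\in X\setminus G^\star$ and $x^\star\in G^\star$, we have $f^k(\tilde x)>f^k(x^\star)$ for all but finitely many $k$. Then, for all sufficiently large $k$, some minimizer of $f^k$ lies in $G^\star$.*

*Proof* Fix $x^\star\in G^\star$. Comparison with $x^\star$ shows that each of the finitely many points of $(S^\star\cap X)\setminus G^\star$ minimizes only finitely many of the functions $f^k$. For all other $k$, a minimizer of $f^k$ belonging to $S^\star$ must lie in $G^\star$. □

## References

1. Ahmad, R., Schniter, P.: Iteratively reweighted $\ell_1$ approaches to sparse composite regularization. arXiv:1504.05110 (2015). Appendix B contains the familiar rescaling of penalty (5) under which it tends to the zero-norm, an asymptotic precursor of (10)
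2. Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theor. Comput. Sci. **209**, 237–260 (1998)
3. Fung, G.M., Mangasarian, O.L.: Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. J. Optim. Theory Appl. **151**, 1–10 (2011)
4. Le Thi, H.A., Pham Dinh, T., Le, H.M., Vo, X.T.: DC approximation approaches for sparse optimization. arXiv:1407.0286 (2014)
5. Mangasarian, O.L.: Machine learning via polyhedral concave minimization. In: Fischer, H., Riedmueller, B., Schaeffler, S. (eds.) Applied Mathematics and Parallel Computing: Festschrift for Klaus Ritter, pp. 175–188. Physica, Heidelberg (1996)
6. Nakhleh, J., Nowak, R.D.: Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791 (2025)
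7. Peng, J., Yue, S., Li, H.: NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing. arXiv:1501.02018 (2015)
8. Rinaldi, F., Schoen, F., Sciandrone, M.: Concave programming for minimizing the zero-norm over polyhedral sets. Comput. Optim. Appl., DOI 10.1007/s10589-008-9202-9
9. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
10. Weston, J., Elisseeff, A., Schölkopf, B., Tipping, M.: Use of the zero-norm with linear models and kernel methods. J. Mach. Learn. Res. **3**, 1439–1461 (2003)
11. Woodworth, J., Chartrand, R.: Compressed sensing recovery via nonconvex shrinkage penalties. arXiv:1504.02923 (2015)
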